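# Population Recovery from Traces Can Reach a Near-linear Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *population recovery*, one learns a distribution on $\ell$ unknown binary strings of length $n$ from independently corrupted draws. Polynomially many draws suffice when symbols are erased or flipped. Deletions are harder, because the surviving symbols lose their positions. For deletions, the problem has a lower bound of $n^{\Omega(\ell)}$ and an upper bound of $\exp(\tilde O(n^{1/3})\,\ell^2)$. We close this gap up to lower-order factors in the exponent. For all fixed deletion and flip rates, $\exp\big(\ell^{1+o(1)}(\log n)^{O(1)}\big)\,\varepsilon^{-2}$ draws suffice for total variation error $\varepsilon$, with no assumption on the strings or their weights. Consequently, the logarithm of the sample complexity is $\ell^{1+o(1)}$ whenever $\ell\le n$ grows faster than every power of $\log n$. The proof finds a family of statistics that separates all pairs of strings and whose long products remain visible in a single corrupted draw.

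## 1 Introduction

Population recovery is the problem of inferring the members of a population, and their frequencies, from damaged and unlabeled specimens. It arises, for instance, when a pool of related sequences is read by an unreliable device. Each read comes from one unknown member, and we are not told which reads share a source. Formally, there is a distribution $\pi$ on at most $\ell$ strings of length $n$, and each observation is a fresh draw from $\pi$ passed through a known channel.

When the channel erases or flips symbols at a constant rate, $\pi$ can be learned in polynomial time (Moitra and Saks, 2013; De, Saks and Tang, 2016). We consider a channel that also *deletes* symbols and concatenates the rest. Its output is called a *trace*.

Ban et al. (2019a) introduced population recovery from traces and showed that $n^{\Omega(\ell)}$ traces are necessary for $\ell\le n^{1/2-\Omega(1)}$. Narayanan (2021) showed that $\exp(\tilde O(n^{1/3})\ell^2)$ traces are sufficient. The two bounds disagree in both parameters. Moreover, the upper bound is exponential in $n$ once $\ell$ reaches $n^{1/3}$, at which point one may as well wait for draws with no deletion.

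We show that the lower bound has essentially the right exponent. For a fixed channel and constant accuracy, it suffices to observe
$$
\exp\Big(O\big(\ell\, e^{C\sqrt{\log \ell}}\,(\log n)^{C}\big)\Big)
$$
traces, where $C$ is an absolute constant. In particular, a population of $n^\gamma$ strings has sample complexity $\exp(n^{\gamma+o(1)})$ for every $\gamma\in(0,1]$ (Corollary 4).

The difficulty with populations is that telling strings apart two at a time is not enough. To estimate the weight of one string without bias, we need a statistic whose mean vanishes on all the other candidates. A product of pairwise tests has the right zeros. However, the whole product must be estimated from *one* trace, since no second trace of the same draw is available. Splitting that trace among the factors degrades each of them, and leads to an exponent quadratic in $\ell$ (Remark 2).

We avoid this loss by controlling how the factors interact. Each pairwise test is a weighted sum of products of symbols, with weights that are complex exponentials in the gaps between those symbols. When tests are multiplied, their exponents add. We construct tests whose exponents, even after about $\ell$ tests are multiplied, stay in a region that can be reached from observable statistics by one analytic continuation. The cost of that continuation is paid once for the entire product.

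Our guarantees concern the number of traces. The estimator searches over supports, and we make no claim of computational efficiency.

### Related Work

We first discuss population recovery, and then the single-string problem from which several of our tools come.

Population recovery was introduced by Dvir et al. (2012) and Wigderson and Yehudayoff (2012). Moitra and Saks (2013) gave a polynomial-time algorithm for erasures. For flips, the quasi-polynomial bound of Wigderson and Yehudayoff was improved by Lovett and Zhang (2015) and made polynomial by De, Saks and Tang (2016).

Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2020) treat unrestricted supports by complex analysis. We borrow their use of the three-lines theorem, with the change of variable $w\mapsto1/(1-w)$ of the latter paper, and apply it to many variables at once.

For deletions, the closest works are Ban et al. (2019a) and Narayanan (2021). The former learn populations of size $o(\log n/\log\log n)$ from $\exp(n^{1/2+o(1)})$ traces. The latter, besides the sample bound above, gives an algorithm running in time $\exp(\tilde O(n^{1/3})\ell^3)$. Our lower bound uses strings with one marked symbol, as do Ban et al. (2019a), and covers $\ell$ up to a constant fraction of $n$. Populations of uniformly random strings are much easier (Ban et al., 2019b).

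The case $\ell=1$ is *trace reconstruction*. De, O'Donnell and Servedio (2017) and Nazarov and Peres (2017) obtained $\exp(O(n^{1/3}))$ traces. Chase (2021) obtained $\exp(\tilde O(n^{1/5}))$, using the multivariate generating identity that appears below as (3).

Burudgunte, Valiant and Wang (2026) obtained a quasi-polynomial bound for trace reconstruction. The strategy behind our Proposition 5 is theirs: pass to coarser scales through statistics of order up to three, and analyze these by a linearity test in the style of Blum, Luby and Rubinfeld (1993). We prove the version we need from scratch, and we claim no novelty for the quasi-polynomial bound for a single string. Our contribution is the near-linear dependence on $\ell$. It comes from the choice of scales in Proposition 6 and the treatment of products in Proposition 7.

## 2 Background & Notations

**Strings & Traces.** Let $n\ge3$ and $\mathcal X=\{-1,1\}^n$. The channel has known parameters $p,\mu\in(0,1]$. Each symbol is retained independently with probability $p$. Each retained symbol is multiplied by an independent random sign of mean $\mu$. The trace $Y$ is the concatenation of the results. Thus $\mu=1$ is the pure deletion channel, and $p=1$ is the bit-flip channel. We write $D_x$ for the law of $Y$ on input $x$, and $\mathbb E_x$ for the corresponding expectation.

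**Signed Mixtures.** For $f:\mathcal X\to\mathbb R$, put $Df=\sum_xf(x)D_x$ and $\langle f,\Phi\rangle=\sum_xf(x)\Phi(x)$. The norm $\|\cdot\|_1$ is the sum of absolute values, so $\|Df\|_1\le\|f\|_1$. Total variation distance is half the $\ell_1$ distance.

**Further Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathrm i$ is the imaginary unit. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Population Recovery from Traces

### 3.1 Population Set-up

**Assumption 1.** The distribution $\pi$ on $\mathcal X$ has at most $\ell$ atoms, and we observe $N$ independent traces $Y_1,\dots,Y_N$ with law $D\pi$.

The atoms are unknown and may differ in a single symbol. Their weights may be arbitrarily small. The difficulty of the problem is measured by the *stability constant*
$$
\eta_m=\min\big\{\|Df\|_1:\ \|f\|_1=1,\ |\operatorname{supp}f|\le m\big\}.
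$$
Theorem 2 gives a positive lower bound on $\eta_m$.

### 3.2 Learning Set-up

**Unbiased tests.** Let $S\subseteq\mathcal X$ have at most $2\ell$ elements, and let $x\in S$. On the space $\{Df:\operatorname{supp}f\subseteq S\}$, the functional $Df\mapsto f(x)$ has norm at most $1/\eta_{2\ell}$. By the Hahn–Banach theorem, there is a real function $\psi_{S,x}$ of a trace such that
$$
\|\psi_{S,x}\|_\infty\le1/\eta_{2\ell},\qquad \mathbb E_y\,\psi_{S,x}(Y)=\mathbf 1\{y=x\}\quad\text{for all }y\in S. \tag{1}
$$
We fix one such function for each pair $(S,x)$ before seeing the data.

**Estimation.** Let $\hat\pi$ minimize
$$
\max_{S,x}\Big|\frac1N\sum_{k=1}^N\psi_{S,x}(Y_k)-\sum_y\pi'(y)\,\mathbb E_y\psi_{S,x}(Y)\Big| \tag{2}
$$
over distributions $\pi'$ with at most $\ell$ atoms.

### 3.3 Statistics of a String

We now introduce the statistics used to bound $\eta_m$.

**Gap polynomials.** For a string $x$ of any length, $e\in\{0,1\}^q$ and $w\in\mathbb C^q$, define
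$$
P_{e,w}(x)=\sum_{1\le i_1<\dots<i_q\le|x|}\ \prod_{l=1}^q x_{i_l}^{e_l}\,w_l^{\,i_l-i_{l-1}-1},\qquad i_0=0.
$$
Any $q$ given source positions are all retained with probability $p^q$. The numbers of retained symbols in the gaps before and between them are independent binomials. Therefore
$$
\mathbb E_x\,P_{e,z}(Y)=p^q\mu^{e_1+\dots+e_q}\,P_{e,w}(x),\qquad w_l=1-p+pz_l. \tag{3}
$$

**Trees and forests.** Consider a finite rooted tree in which each non-root vertex $v$, with parent $v^+$, carries an *exponent* $s_v\in\mathbb C$ and an *offset* $o_v\in\{0,1\}$. A *placement* assigns to each vertex a position $j_v\in[n]$, subject to $j_{v^+}-j_v\ge o_v$. The *profile* of the tree on $x$ is
$$
U_x(j)=\sum_{\text{placements with }j_{\rm root}=j}\ \prod_vx_{j_v}\prod_{v\ne{\rm root}}e^{-s_v(j_{v^+}-j_v)},\qquad j\in\mathbb Z.
$$
It vanishes for $j\notin[n]$.

Giving the root an exponent $s$ as well, we obtain the *tree statistic*
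$$
Z(x)=\sum_je^{-sj}U_x(j).
$$
A *forest statistic* is a finite product of tree statistics, with the empty product equal to $1$. Its *order* is its total number of vertices.

**Grafting.** A *grafting* $\mathcal G$ acts on bounded sequences $u:\mathbb Z\to\mathbb C$. It is specified by:

- a number $r\in\{1,2\}$;
- exponents $s_1,\dots,s_r$ with positive real parts, and offsets $o_1,\dots,o_r\in\{0,1\}$;
- for each $l=0,\dots,r$, a choice of whether $u^{(l)}$ means $u$ or its conjugate $\bar u$.

We set
$$
(\mathcal Gu)_j=u^{(0)}_j\sum_{g_1\ge o_1,\dots,g_r\ge o_r}\ \prod_{l=1}^re^{-s_lg_l}\,u^{(l)}_{j-g_1-\dots-g_l}. \tag{4}
$$

**Remark 1.** Conjugating a profile amounts to conjugating its exponents. Hence, if $U_x$ is the profile of a tree with $q$ vertices, then $\mathcal GU_x$ is the profile of a tree with at most $3q$ vertices. The new tree consists of $r+1$ copies, with the root of copy $l$ made a child of the root of copy $l-1$. Each of its exponents is an old exponent, the conjugate of one, or one of $s_1,\dots,s_r$.

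## 4 Main Results

**Theorem 1.** Let Assumption 1 hold, and let $\varepsilon,\delta\in(0,1)$. If
$$
N\ge\frac{8\ell^2}{\eta_{2\ell}^2\,\varepsilon^2}\log\frac{4\ell\,4^{n\ell}}{\delta},
$$
then $\hat\pi$ is within total variation distance $\varepsilon$ of $\pi$ with probability at least $1-\delta$.

The search over supports thus costs only a polynomial factor in the sample size. The next theorem, our main result, controls the remaining factor.

**Theorem 2.** There is an absolute constant $C$ such that, for all $n\ge3$, $m\ge1$ and $p,\mu\in(0,1]$,
$$
\log\frac1{\eta_m}\le C\Big(\frac1p+\log\frac1\mu\Big)\,m\,e^{C\sqrt{\log m}}\,(\log n)^C.
$$

Let $N^*(n,\ell)$ be the least number of traces with which some estimator has total variation error at most $1/4$, with probability at least $2/3$, for every $\pi$ satisfying Assumption 1.

**Proposition 3.** If $p<1$ and $1\le\ell\le n/8$, then
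$$
N^*(n,\ell)\ge\frac1{3n}\Big(\frac{(1-p)\,n}{3p\,\ell}\Big)^{\ell-1/2}.
$$

These three statements give the following rates.

**Corollary 4.** Under Assumption 1, total variation error $\varepsilon$ is achieved with probability $1-\delta$ as soon as
$$
N\ge\exp\Big\{C\Big(\frac1p+\log\frac1\mu\Big)\,\ell\,e^{C\sqrt{\log\ell}}\,(\log n)^C\Big\}\,\frac{\log(2/\delta)}{\varepsilon^2}.
$$
For fixed $p\in(0,1)$ and $\mu\in(0,1]$, and $n\to\infty$, this gives two regimes.

**A. Small populations.** If $\ell\le(\log n)^{O(1)}$, then $N^*(n,\ell)\le\exp((\log n)^{O(1)})$.

**B. Large populations.** If $\ell\le n$ and $\log\ell/\log\log n\to\infty$, then
$$
\log N^*(n,\ell)=\ell^{1+o(1)}.
$$

**Example 1.** The table shows the exponent $\beta$ in bounds of the form $\exp(n^{\beta+o(1)})$, for a fixed deletion rate.

| Population size | Upper bound of Narayanan (2021) | Corollary 4, upper and lower |
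|---|---|---|
| $n^{1/10}$ | $8/15$ | $1/10$ |
| $n^{1/4}$ | $5/6$ | $1/4$ |
| $n^{\gamma}$, $1/3\le\gamma\le1$ | at least $1$ | $\gamma$ |

**Remark 2 (Comparison with splitting a trace).** Randomly thinning a deletion trace yields $m$ conditionally independent traces, each with retention probability of order $1/m$ when $p<1$ is fixed. One could apply a pairwise test to each and multiply the results. Even with a pairwise exponent that is linear in the inverse retention probability, each of the $m$ factors then contributes an exponent proportional to $m$. That route gives $m^2$ where Theorem 2 gives $m^{1+o(1)}$.

**Remark 3 (Remaining gap).** The exponents in our upper and lower bounds differ by a factor $e^{O(\sqrt{\log\ell})}(\log n)^{O(1)}$. In particular, we do not determine whether polynomially many traces suffice for constant $\ell$. We have not optimized constants.

## 5 Analysis Outline

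The proof of Theorem 2 has three parts. The first two do not involve the channel.

• **Changing scale.** Call two sequences $u,v:\mathbb Z\to\mathbb C$ *$(b,L)$-separated* if they are bounded by $1$ in modulus, agree at all negative indices, and satisfy
$$
\Big|\sum_{j\ge0}(u_j-v_j)\,e^{-(b+\mathrm i\xi)j}\Big|\ge e^{-L}\quad\text{for some real }\xi\text{ with }|\xi|\le30b.
$$
Two distinct strings, indexed from their first difference, are separated at scale $b=1$. We want separation at scale $1/n$, where the location of that difference no longer matters. One grafting reaches any smaller scale while multiplying $L$ by only a constant.

**Proposition 5.** There is an absolute constant $C_0\ge4$ with the following property. Let $0<a\le b\le1$ and $L\ge C_0+\log(1/a)$, and let $u,v$ be $(b,L)$-separated. Then there is a grafting $\mathcal G$ whose exponents satisfy
$$
\operatorname{Re}s_l\ge a,\qquad|\operatorname{Im}s_l|\le30b,
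$$
such that $(a/2)^2\mathcal Gu$ and $(a/2)^2\mathcal Gv$ are $(a,C_0L)$-separated.

• **Choosing the scales.** A large step produces exponents that oscillate quickly and decay slowly. Such statistics are hard to observe, especially when many of them overlap. We therefore confine all exponents to
$$
\Omega(R,M)=\Big\{s:\ \operatorname{Re}s>0,\ \ |\operatorname{Im}s|\le30\Big(R\operatorname{Re}s+\sqrt{R\operatorname{Re}s/M}\Big)\Big\},
$$
where $M$ will bound the order of the final product.

The linear term lets us divide the scale by $R$ at each step, and it is preserved under sums of any length. Once the scale is below $1/M$, the square-root term lets it decrease doubly exponentially. Balancing $R$ against the number of steps in the first phase gives $R=e^{\sqrt{\log M}}$.

**Proposition 6.** Let $\rho\ge1$ be an integer, and set
$$
R=e^\rho,\quad M=e^{\rho^2},\quad T=\rho+1+\lceil\log_2\log n\rceil,\quad L_*=1+C_0^T(C_0+\log n).
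$$
For any distinct $x,y\in\mathcal X$, there are a tree statistic $Z$ of order at most $3^T$, with all exponents in $\Omega(R,M)$, and a number $c\in(0,1]$ such that
$$
\max_{x'\in\mathcal X}c\,|Z(x')|\le n,\qquad c\,|Z(x)-Z(y)|\ge e^{-L_*}.
$$

• **Observing products.** A signed mixture that correlates with a forest statistic must be visible through the channel.

**Proposition 7.** Let $R,M\ge1$, and let $\Phi$ be a forest statistic of order at most $M$ with all exponents in $\Omega(R,M)$. If $\|f\|_1=1$, then
$$
|\langle f,\Phi\rangle|\le(Mn)^M\big((p\mu)^{-M}\|Df\|_1\big)^{\vartheta},\qquad\vartheta=\frac p{7500R}.
$$

The power $\vartheta$ depends on $R$ but not on $M$. To finish, we multiply at most $m-1$ tests from Proposition 6 so as to isolate the heaviest atom of $f$. The product has order $m^{1+o(1)}(\log n)^{O(1)}$, and Proposition 7 turns its correlation with $f$ into a lower bound on $\|Df\|_1$.

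## 6 Conclusion

We have determined the sample complexity of population recovery from traces up to lower-order factors in the exponent, for all population sizes up to the string length. In this sense, populations made of shifts of a single marked symbol are essentially the hardest. Two natural questions remain: whether the factor $e^{O(\sqrt{\log\ell})}$ can be removed, and whether a comparable bound holds for the running time.

# Appendix

Section A proves the results of Section 4, assuming Propositions 5–7. Section B proves those propositions. Section C states the three classical inequalities that we use.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

There are at most $2\ell\,4^{n\ell}$ pairs $(S,x)$. By (1), Hoeffding's inequality and a union bound, the objective (2) at $\pi'=\pi$ is at most $\varepsilon/(2\ell)$ with probability at least $1-\delta$. On this event, the same bound holds at $\hat\pi$.

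Take $S=\operatorname{supp}\pi\cup\operatorname{supp}\hat\pi$. By (1), the means of $\psi_{S,x}$ under $D\pi$ and $D\hat\pi$ are $\pi(x)$ and $\hat\pi(x)$. Hence $|\hat\pi(x)-\pi(x)|\le\varepsilon/\ell$ for every $x\in S$. Since $|S|\le2\ell$, the total variation distance is at most $\varepsilon$. ∎

### A.2 Proof of Theorem 2

**Parameters.** Put $K=9m(\log n)^2$ and $\rho=\lceil\sqrt{\log K}\rceil+2$. Define $R,M,T,L_*$ as in Proposition 6. We have $3^T\le9e^{2\rho}(\log n)^2$ and $\rho^2-2\rho\ge(\rho-2)^2\ge\log K$. Therefore
$$
m3^T\le Ke^{2\rho}\le M. \tag{5}
$$

**Isolating one atom.** Let $\|f\|_1=1$ and $|\operatorname{supp}f|\le m$. Choose $x$ with $|f(x)|\ge1/m$. For every other $y$ in the support, let $Z_y$ and $c_y$ be given by Proposition 6 for the pair $x,y$. Define
$$
\Psi(x')=\prod_{y\in\operatorname{supp}f\setminus\{x\}}\big(c_yZ_y(x')-c_yZ_y(y)\big).
$$
This function vanishes on $\operatorname{supp}f\setminus\{x\}$, so
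$$
|\langle f,\Psi\rangle|\ge m^{-1}e^{-mL_*}.
$$

Expanding the product writes $\Psi$ as a linear combination of forest statistics, with coefficients whose moduli sum to at most $(1+n)^m$. By (5), each of these statistics has order at most $M$. Proposition 7 gives
$$
m^{-1}e^{-mL_*}\le(1+n)^m(Mn)^M\big((p\mu)^{-M}\|Df\|_1\big)^\vartheta.
$$
Taking logarithms,
$$
\log\frac1{\|Df\|_1}\le M\log\frac1{p\mu}+\frac{7500R}p\Big(\log m+mL_*+m\log(1+n)+M\log(Mn)\Big). \tag{6}
$$

**Size of the parameters.** We have $\rho\le\sqrt{\log m}+2\log\log n+6$, so $T\le C(1+\sqrt{\log m}+\log\log n)$. Also $0\le\rho-3\le\sqrt{\log K}$, which gives $M\le Ke^{6\rho}$. Thus each of $R$, $L_*$, $M/m$ and $\log(Mn)$ is at most $Ce^{C\sqrt{\log m}}(\log n)^C$. Substituting in (6) and using $\log(1/p)\le1/p$ proves the theorem. ∎

### A.3 Proof of Proposition 3

Flips can be simulated from a deletion trace, so we may assume $\mu=1$. Set $\nu=2\ell-1$, $h=\lfloor n/2\rfloor-\ell$ and $h'=\lceil n/2\rceil-\ell$. Then $h'\ge h\ge n/4$.

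For $0\le j\le\nu$, let $x^j$ consist of $h+j$ symbols $-1$, then one symbol $+1$, then $h'+\nu-j$ symbols $-1$. Let $\pi_0$ and $\pi_1$ give weight $2^{1-\nu}\binom\nu j$ to $x^j$ for even and odd $j$, respectively. These are distributions with $\ell$ atoms each and disjoint supports. Put $f=\pi_0-\pi_1$.

A trace without the symbol $+1$ has the same probability under every $x^j$, so it contributes nothing to $Df$. Any other trace is described by the numbers $k_1,k_2$ of symbols before and after the $+1$. With $w_l=1-p+pz_l$, the binomial theorem gives
$$
\sum_{k_1,k_2}(Df)(k_1,k_2)\,z_1^{k_1}z_2^{k_2}=2^{1-\nu}p\,w_1^hw_2^{h'}(w_2-w_1)^\nu.
$$

Let $|z_1|=|z_2|=1$ and $t=\max_l|1-z_l|$. Then $|w_l|^2=1-p(1-p)|1-z_l|^2$ and $|w_2-w_1|\le2pt$. The polynomial above therefore has modulus at most
$$
2(pt)^\nu e^{-hp(1-p)t^2/2}\le2\Big(\frac{p\nu}{eh(1-p)}\Big)^{\nu/2}\le2\Big(\frac{3p\ell}{(1-p)n}\Big)^{\ell-1/2}.
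$$
It has at most $n^2$ coefficients. By Parseval's identity and Cauchy–Schwarz, $\|Df\|_1$ is at most $n$ times the right-hand side.

A successful estimator distinguishes $\pi_0$ from $\pi_1$ with both error probabilities at most $1/3$. Total variation is subadditive over independent samples, so this requires $N\|Df\|_1/2\ge1/3$. ∎

### A.4 Proof of Corollary 4

Insert Theorem 2 with $m=2\ell$ into Theorem 1, and absorb the polynomial factors by increasing $C$. This gives the sample bound and regime A.

In regime B we have $(\log n)^C=\ell^{o(1)}$, so $\log N^*\le\ell^{1+o(1)}$. For the lower bound, let $c=\min\{1/8,(1-p)/(9p)\}$ and $\ell'=\min\{\ell,\lfloor cn\rfloor\}$. For large $n$, we have $\ell'\ge c\ell/2$. Proposition 3 gives
$$
\log N^*(n,\ell)\ge\log N^*(n,\ell')\ge(\ell'-1/2)\log3-\log(3n)=\Omega(\ell).\qquad∎
$$

## B Auxiliary Results

### B.1 A linearity test

The first lemma shows that two functions which differ at most frequencies also differ in a product whose total frequency is small.

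**Lemma 8.** Let $0<a\le b$ and $0<\alpha\le1$. Let $F,G:[-b,b]\to\mathbb C$ be continuous and bounded by $1$. Suppose that $|F-G|\ge\alpha$ outside a set of measure at most $b/10$. Put $\eta=a\alpha^5/(5000b)$. Then at least one of the following holds.

1. There is $\theta\in[-b,b]$ with $\big||F(\theta)|^2-|G(\theta)|^2\big|>\eta$.
2. There are $\theta,\theta',\theta''\in[-b,b]$ with $|\theta+\theta'-\theta''|\le a$ and
$$
\big|F(\theta)F(\theta')\overline{F(\theta'')}-G(\theta)G(\theta')\overline{G(\theta'')}\big|>\eta.
$$

*Proof.* Suppose that both fail, and let $E=\{\theta\in[-b,b]:|F(\theta)-G(\theta)|\ge\alpha\}$.

**The relative phase.** On $E$ we have $|F|+|G|\ge\alpha$, so $\big||F|-|G|\big|\le\eta/\alpha\le\alpha/2$. Hence $|F|,|G|\ge\alpha/4$ on $E$. Let $\omega$ be the unimodular function on $E$ with the same argument as $F/G$. Then $|F-\omega G|\le\eta/\alpha$, and so
$$
|\omega-1|\ge|\omega G-G|\ge\alpha/2\quad\text{on }E. \tag{7}
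$$

Replacing $F$ by $\omega G$ changes a triple product by at most $3\eta/\alpha$. Since the second alternative fails, all $\theta,\theta',\theta''\in E$ with $|\theta+\theta'-\theta''|\le a$ satisfy
$$
|\omega(\theta)\omega(\theta')-\omega(\theta'')|\le\frac{4\eta/\alpha}{(\alpha/4)^3}=\frac{256\eta}{\alpha^4}=:\gamma. \tag{8}
$$

**Translating into $E$.** Let $\theta,\theta'\in E$ satisfy $|\theta-\theta'|\le b$, and let $\theta_*$ be their midpoint. We claim that there is a $t$ with
$$
t,\quad\theta+t,\quad\theta'+t,\quad\theta_*+t\ \in E. \tag{9}
$$
If $\theta_*\ge0$, all four points lie in $[-b,b]$ for every $t\in[-\theta_*,-\theta_*+b/2]$. Membership in $E$ excludes a set of $t$ of measure at most $4b/10<b/2$. The case $\theta_*<0$ is symmetric.

**The phase is nearly constant.** Let $V(\tau)$ be the supremum of $|\omega(\theta)-\omega(\theta')|$ over $\theta,\theta'\in E$ with $|\theta-\theta'|\le\tau$. Given such a pair with $\tau\le b$, choose $t$ as in (9).

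If $|\theta-\theta'|\le a$, then (8) puts both $\omega(\theta)\omega(t)$ and $\omega(\theta')\omega(t)$ within $\gamma$ of $\omega(\theta+t)$. Thus $V(a)\le2\gamma$.

For any $\tau\le b$, we apply (8) twice and pass through $\theta_*+t$:
$$
|\omega(\theta)-\omega(\theta')|\le2\gamma+|\omega(\theta+t)-\omega(\theta'+t)|\le2\gamma+2V(\tau/2).
$$
So $V(\tau)+2\gamma\le2\,(V(\tau/2)+2\gamma)$. Iterating $\lceil\log_2(b/a)\rceil$ times gives $V(b)+2\gamma\le8\gamma b/a$.

**Contradiction.** By (9), there are $\theta,t\in E$ with $\theta+t\in E$. Since $|t|\le b$,
$$
|\omega(t)-1|=|\omega(\theta)\omega(t)-\omega(\theta)|\le\gamma+V(b)\le\frac{8\gamma b}a=\frac{2048}{5000}\,\alpha.
$$
This contradicts (7). ∎

### B.2 Proof of Proposition 5

Set $C_1=155000$, $A=5C_1+4$ and $C_0=34A+3$. We repeatedly use $1/a\le e^L$ and $\sum_{j\ge0}e^{-aj}\le2/a$.

**Step 1: a smooth window.** Put $\Gamma=AL$, $H=2\Gamma/a$ and $\sigma=\sqrt\Gamma/a$. With $W$ a standard Gaussian variable, define
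$$
\varphi(t)=\mathbb P(|t+\sigma W|\le H).
$$
Then $0\le\varphi\le1$, and
$$
1-\varphi(t)\le2e^{-\Gamma/2}\ \ \text{for }|t|\le\Gamma/a,\qquad\sum_{j\in\mathbb Z}\varphi(j)\le2H+1\le\frac{5AL}a\le e^{3L}. \tag{10}
$$

The two-sided Laplace transform of the window is
$$
\hat\varphi(z)=\int\varphi(t)e^{zt}\,dt=e^{\sigma^2z^2/2}\int_{-H}^He^{zt}\,dt.
$$
For every real $\beta$, Fourier inversion gives
$$
\varphi(t)=\frac1{2\pi}\int\hat\varphi(\beta+\mathrm i\xi)\,e^{-(\beta+\mathrm i\xi)t}\,d\xi. \tag{11}
$$
Let $\mathsf n$ be the centered Gaussian density with variance $1/\sigma^2$. For $|\beta|\le3a$,
$$
\frac{|\hat\varphi(\beta+\mathrm i\xi)|}{2\pi}\le\frac{4\sqrt\Gamma}{\sqrt{2\pi}}\,e^{6\Gamma+9\Gamma/2}\,\mathsf n(\xi)\le e^{11\Gamma}\mathsf n(\xi),\qquad\int_{|\xi|>9a}\mathsf n(\xi)\,d\xi\le2e^{-40\Gamma}. \tag{12}
$$

**Step 2: the windowed transforms differ at most frequencies.** Define
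$$
F(\theta)=e^{-3L}\sum_{j\in\mathbb Z}u_j\varphi(j)e^{-\mathrm i\theta j},\qquad h(s)=e^{-3L}\sum_{j\ge0}(u_j-v_j)\varphi(j)e^{-sj}.
$$
Define $G$ as $F$, with $v$ in place of $u$. By (10), $|F|,|G|\le1$. The function $h$ is holomorphic on $\operatorname{Re}s>0$, and it is continuous and bounded by $2$ on the closed half-plane. Since $u$ and $v$ agree at negative indices, $h(\mathrm i\theta)=F(\theta)-G(\theta)$.

Let $s_0=b+\mathrm i\xi_*$, with $|\xi_*|\le30b$, witness the separation of $u$ and $v$. Inserting the window changes the witnessing sum by at most
$$
2\sum_{j\ge0}(1-\varphi(j))e^{-aj}\le\frac4a\big(2e^{-\Gamma/2}+e^{-\Gamma}\big)\le\frac{e^{-L}}2.
$$
Thus $|h(s_0)|\ge e^{-4L}/2$, and $\log(2/|h(s_0)|)\le5L$.

On $[-b,b]$, the Poisson kernel at $s_0$ is at least $1/(\pi b(1+31^2))\ge1/(3100b)$. The function $\log(2/|h|)$ is nonnegative, so Poisson's inequality gives
$$
\int_{-b}^b\log\frac2{|h(\mathrm i\theta)|}\,d\theta\le15500\,bL.
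$$
By Markov's inequality, $|F-G|\ge\alpha:=e^{-C_1L}$ on $[-b,b]$ outside a set of measure at most $b/10$.

**Step 3: a product with small total frequency.** Apply Lemma 8, noting that $a\alpha^5/(5000b)\ge e^{-AL}=e^{-\Gamma}$. A conjugated factor $\overline{F(\theta)}$ is the windowed transform of $\bar u$ at frequency $-\theta$. Removing the normalization $e^{-3L}$ only increases the difference of the products.

We thus obtain $r\in\{1,2\}$, a choice of conjugations, and $\theta_0,\dots,\theta_r\in[-b,b]$ with $|\sum_l\theta_l|\le a$, such that
$$
\Big|\sum_{j_0,\dots,j_r\in\mathbb Z}\Big(\prod_{l=0}^ru^{(l)}_{j_l}-\prod_{l=0}^rv^{(l)}_{j_l}\Big)\prod_{l=0}^r\varphi(j_l)e^{-\mathrm i\theta_lj_l}\Big|\ge e^{-\Gamma}.
$$

Sort the indices in nonincreasing order, breaking ties by label. This partitions $\mathbb Z^{r+1}$ into at most six regions. One of them contributes a sum $I$ with $|I|\ge e^{-\Gamma}/6$. After relabeling, this region is
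$$
g_l:=j_{l-1}-j_l\ge o_l\quad(1\le l\le r)
$$
for some $o_l\in\{0,1\}$. In this region, the summand vanishes unless $j_0\ge0$.

**Step 4: replacing the windows by exponentials.** In $I$, represent $\varphi(j_l)$ by (11), using $\beta_0=(r+1)a$ and $\beta_l=-a$ for $l\ge1$. Let $\xi_l$ be the corresponding integration variable, and put
$$
z_l=\beta_l+\mathrm i(\theta_l+\xi_l),\qquad s_l=-\sum_{k=l}^rz_k\quad(1\le l\le r),\qquad\xi=\sum_{l=0}^r(\theta_l+\xi_l).
$$
Then $\operatorname{Re}s_l=(r-l+1)a\ge a$, and
$$
\prod_{l=0}^re^{-z_lj_l}=e^{-(a+\mathrm i\xi)j_0}\prod_{l=1}^re^{-s_lg_l}.
$$

Let $\mathcal G$ be the grafting with these exponents and with the offsets and conjugations of Step 3. Define
$$
J(\xi_0,\dots,\xi_r)=\sum_{j\ge0}\big((\mathcal Gu)_j-(\mathcal Gv)_j\big)e^{-(a+\mathrm i\xi)j}.
$$
The underlying series in $j,g_1,\dots,g_r$ has absolute sum at most $2(2/a)^3\le16e^{3L}$, uniformly in the $\xi_l$. Fubini's theorem therefore gives
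$$
I=\int_{\mathbb R^{r+1}}J(\xi_0,\dots,\xi_r)\prod_{l=0}^r\frac{\hat\varphi(\beta_l+\mathrm i\xi_l)}{2\pi}\,d\xi_l.
$$

By (12), the part of this integral outside $[-9a,9a]^{r+1}$ has modulus at most
$$
16e^{3L}\cdot e^{33\Gamma}\cdot6e^{-40\Gamma}\le e^{-\Gamma}/12.
$$
The weight has total mass at most $e^{33\Gamma}$. Hence some point of this box satisfies $|J|\ge e^{-34\Gamma}/12$. At that point,
$$
|\xi|\le a+27a\le30a,\qquad|\operatorname{Im}s_l|\le2(b+9a)\le30b.
$$

By (4), the map $(a/2)^2\mathcal G$ sends sequences bounded by $1$ to sequences bounded by $1$. It also preserves agreement at negative indices. Finally,
$$
(a/2)^2|J|\ge e^{-34\Gamma-2L}/48\ge e^{-C_0L}.
$$
So the two normalized sequences are $(a,C_0L)$-separated. ∎

### B.3 Proof of Proposition 6

**The scales.** Define
$$
b_0=1,\qquad b_{t+1}=\max\Big\{\frac{\min(b_t,Mb_t^2)}R,\ \frac1n\Big\}.
$$
This sequence is nonincreasing, and it stays at $1/n$ once it gets there.

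We claim that $b_T=1/n$. Otherwise, the first term attains the maximum at every step. Then $Mb_{\rho+1}\le MR^{-\rho-1}\le e^{-1}$, and $Mb_{t+1}\le(Mb_t)^2$ at each later step. It follows that $b_T\le Mb_T\le\exp(-2^{T-\rho-1})\le1/n$, a contradiction.

At each step, either $Rb_{t+1}\ge b_t$ or $Rb_{t+1}\ge Mb_t^2$. In both cases,
$$
b_t\le Rb_{t+1}+\sqrt{Rb_{t+1}/M}. \tag{13}
$$

**The induction.** Let $d$ be the first position at which $x$ and $y$ differ, and put $L_t=C_0^t(C_0+\log n)$. For $t=0,\dots,T$, we construct a tree with profile $U^t$ and a number $c_t\in(0,1]$ such that:

1. the tree has at most $3^t$ vertices, and its exponents lie in $\Omega(R,M)$;
2. $c_t|U^t_{x'}(j)|\le1$ for all $x'\in\mathcal X$ and $j\in\mathbb Z$;
3. the sequences $c_tU^t_x(d+\cdot)$ and $c_tU^t_y(d+\cdot)$ are $(b_t,L_t)$-separated.

For $t=0$, take a single vertex and $c_0=1$. The profile is the string itself, extended by zeros. Property 3 holds with $\xi=0$, because $2-2\sum_{j\ge1}e^{-j}>1/2\ge e^{-L_0}$.

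Given step $t$, apply Proposition 5 with $b=b_t$, $a=b_{t+1}$ and $L=L_t$. Its condition on $L$ holds because $a\ge1/n$. Put $U^{t+1}=\mathcal GU^t$ and $c_{t+1}=(a/2)^2c_t^{r+1}$. A grafting commutes with shifts and is positively homogeneous of degree $r+1$, so properties 2 and 3 follow.

The new exponents have real part at least $b_{t+1}$ and imaginary part at most $30b_t$ in modulus. By (13), they lie in $\Omega(R,M)$. This set is closed under conjugation, so Remark 1 gives property 1.

**The root.** Let $s=1/n+\mathrm i\xi$ witness property 3 at step $T$. Since $|\xi|\le30/n$, we have $s\in\Omega(R,M)$. Take
$$
c=c_T,\qquad Z(x')=\sum_{j=1}^ne^{-sj}U^T_{x'}(j).
$$
Property 2 gives $c|Z|\le n$. Property 3 gives $c|Z(x)-Z(y)|\ge|e^{-sd}|\,e^{-L_T}\ge e^{-L_*}$. ∎

### B.4 Proof of Proposition 7

For the empty forest, $|\langle f,1\rangle|\le\|Df\|_1\le\|Df\|_1^\vartheta$, and the claim follows. Assume now that the forest is nonempty.

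**Step 1: reduction to gap polynomials.** The statistic $\Phi$ is a sum over joint placements of its trees. For such a placement, let $i_1<\dots<i_q$ be the distinct positions used, and put $i_0=0$. Say that a vertex at position $i_l$ has rank $l$. There are at most $M^M$ assignments of ranks. Since the offsets are $0$ or $1$, the ranks alone determine whether a placement is valid.

Fix a valid assignment of ranks. Because $x_i^2=1$, the product of the symbols is $\prod_lx_{i_l}^{e_l}$, where $e_l$ is the parity of the number of vertices of rank $l$.

The exponential weight is $\prod_lw_l^{\,i_l-i_{l-1}}$ with $w_l=e^{-\sigma_l}$. Here $\sigma_l$ is the sum of the exponents of the following vertices:

- the roots of rank at least $l$;
- the non-root vertices $v$ with $\operatorname{rank}(v)<l\le\operatorname{rank}(v^+)$.

Some root has rank $q$, so this sum is nonempty. It has at most $M$ terms, all in $\Omega(R,M)$. By Cauchy–Schwarz,
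$$
\operatorname{Re}\sigma_l>0,\qquad|\operatorname{Im}\sigma_l|\le30\big(R\operatorname{Re}\sigma_l+\sqrt{R\operatorname{Re}\sigma_l}\big). \tag{14}
$$

This assignment of ranks contributes $(\prod_lw_l)\,P_{e,w}$ to $\Phi$. Since $|w_l|<1$ and $q\le M$, it suffices to prove
$$
|\langle f,P_{e,w}\rangle|\le n^q\big((p\mu)^{-q}\|Df\|_1\big)^\vartheta. \tag{15}
$$

**Step 2: location of the gap variables.** Put $\zeta_l=1/(1-w_l)$ and $\kappa=1/(15000R)$. We claim that
$$
\operatorname{Re}\zeta_l-\frac12=\frac{1-|w_l|^2}{2|1-w_l|^2}\ge\kappa. \tag{16}
$$
Write $\lambda=\operatorname{Re}\sigma_l$.

If $R\lambda\ge1$, then $1-|w_l|^2\ge1-e^{-2/R}\ge1/(2R)$ and $|1-w_l|\le2$. The ratio is at least $1/(16R)$.

If $R\lambda<1$, then (14) gives $|1-w_l|\le|\sigma_l|\le61\sqrt{R\lambda}$, while $1-|w_l|^2\ge\lambda/2$. The ratio is at least $1/(4\cdot61^2R)\ge\kappa$. This proves (16).

**Step 3: one continuation for all gaps.** On the strip $-\kappa\le\operatorname{Re}t\le1/(2p)-\kappa$, which contains $0$, define
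$$
w_l(t)=1-\frac1{\zeta_l+t},\qquad h(t)=\langle f,P_{e,w(t)}\rangle.
$$
We use the fact that $|1-1/\zeta|\le1$ if and only if $\operatorname{Re}\zeta\ge1/2$.

By (16), $\operatorname{Re}(\zeta_l+t)\ge1/2$ throughout the strip. Hence $h$ is holomorphic in a neighborhood of the strip. On the strip, $|w_l(t)|\le1$ and so $|h|\le n^q$.

On the right boundary line, $\operatorname{Re}\big(p(\zeta_l+t)\big)\ge1/2$. There, the numbers
$$
z_l=1-\frac1{p(\zeta_l+t)}
$$
satisfy $|z_l|\le1$ and $1-p+pz_l=w_l(t)$. Since $|P_{e,z}(Y)|\le n^q$ for every trace $Y$, identity (3) gives
$$
|h(t)|\le n^q(p\mu)^{-q}\|Df\|_1\quad\text{on that line}.
$$

The strip has width $1/(2p)$, and $0$ lies at distance $\kappa$ from its left boundary. The three-lines theorem therefore applies at $t=0$ with exponent $2p\kappa=\vartheta$. Since $w(0)=w$, it yields (15). ∎

## C Classical Inequalities

**Hoeffding's inequality.** If $X_1,\dots,X_N$ are independent with values in $[-B,B]$, then for all $t>0$,
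$$
\mathbb P\Big(\Big|\frac1N\sum_k(X_k-\mathbb EX_k)\Big|>t\Big)\le2e^{-Nt^2/(2B^2)}.
$$

**Poisson's inequality.** Let $h$ be bounded and continuous on $\operatorname{Re}s\ge0$, and holomorphic in the interior. For $b>0$ and real $\xi$,
$$
\log|h(b+\mathrm i\xi)|\le\frac1\pi\int_{\mathbb R}\frac{b\,\log|h(\mathrm i\theta)|}{b^2+(\theta-\xi)^2}\,d\theta.
$$

**Hadamard's three-lines theorem.** Let $h$ be bounded and continuous on $t_0\le\operatorname{Re}t\le t_1$, and holomorphic in the interior. Suppose that $|h|\le B_0$ on the left boundary and $|h|\le B_1$ on the right boundary. If $\operatorname{Re}t=(1-\vartheta)t_0+\vartheta t_1$ with $\vartheta\in(0,1)$, then $|h(t)|\le B_0^{1-\vartheta}B_1^\vartheta$.
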